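\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\N{\mathcal{N}}
\def\E{\mathcal{E}}
\def\S{\mathcal{S}}
\def\C{\mathcal{C}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Fluid Limits and Per-Flow Service Curves\\ for Monotone Link Sharing Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized Processor Sharing (GPS) divides a link according to the set of backlogged flows. We consider all workconserving rules of this kind where each backlogged flow has a positive share, which cannot grow when another flow becomes backlogged. We ask which of them have a fluid model that does not depend on how arrivals are cut into packets. We show that these are exactly the rules that pass on unused capacity along a Markov chain, and their limits. For each of them, we obtain the best-possible per-flow strict service curve for concave arrival envelopes and a convex link service curve. We also show that, on a constant-rate link, the worst-case effect of a bounded perturbation of the arrivals after time $t$ has order $1$, $\sqrt t$, or $t$, and we determine the order for every rule in the class.
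\end{abstract}

\section{Introduction}
\label{sec:intro}

The analysis of fair scheduling rests on the fluid-flow model of Generalized Processor Sharing (GPS) \cite{PG}. For flows $j\in\N$ with weights $\phi_j$ and concave envelopes $\E_j$, at a link with a convex service curve $\C$, Burchard and Liebeherr \cite{BL} proved that
\begin{align}
\label{eq:BL}
\S_i(t)=\max_{M\subseteq\N\setminus\{i\}}
\frac{\phi_i}{\sum_{j\notin M}\phi_j}\Bigl(\C(t)-\sum_{j\in M}\E_j(t)\Bigr)
\end{align}
is the best-possible strict service curve of flow $i$. Related bounds have since been obtained for round-robin and other bandwidth-sharing policies \cite{Bouillard,TLB,CNS}.

For general arrivals, \cite[Sec.~VI]{BL} constructs the GPS backlog by approximation, and appeals to an $\ell^1$-contraction property to argue that the choice of approximation is immaterial. This contraction is not special to GPS. It holds for every workconserving rule that assigns shares as a monotone function of the set of backlogged flows. It is natural to ask whether all such rules have a fluid model, and a service curve like Eq.~\eqref{eq:BL}.

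They do not. The contraction controls changes of the arrivals that are small in total variation, while cutting a fluid flow into packets is only a uniformly small change. With four or more flows, almost every rule turns such a change into a different long-term throughput. We prove the following for monotone rules that give each backlogged flow a positive share:
\begin{itemize}
\item A fluid limit exists if and only if the shares are the hitting distributions of a Markov chain, or a limit of such distributions;
\item Every rule with a fluid limit has an explicit best-possible service curve, under the concavity and convexity assumptions of Eq.~\eqref{eq:BL};
\item The worst-case packetization error stays bounded, grows like $\sqrt t$, or grows like $t$. Among rules with a fluid limit, square-root growth occurs exactly when unused capacity can travel one way around a circle, in a sense defined in Sec.~\ref{sec:main}.
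\end{itemize}

The closest earlier results on the packetization error concern Skorokhod maps. Dupuis and Ramanan \cite{DR98,DR99} proved that the GPS map is Lipschitz continuous in the uniform norm, so that the error of GPS is bounded. Their result also covers GPS with separate weights for redistribution \cite{RR}. Reflection along a routing matrix is classical for open and closed queueing networks \cite{HR,CM}, and Lipschitz continuity was linked to products of projections in \cite{KV}. These works start from given directions of reflection. Here the shares are an arbitrary monotone table, and the reflection structure is a consequence of having a fluid limit. Hitting distributions also appear as a model of consumer choice \cite{BGG}. We are not aware of an earlier classification of sharing rules by either their fluid limits or their error growth.

The results are stated in Sec.~\ref{sec:main}. Sec.~\ref{sec:consistent} develops the notion of a consistent rule, which is used in Sec.~\ref{sec:fluid} to characterize fluid limits. The service curve is derived in Sec.~\ref{sec:leftover}, and the error growth in Sec.~\ref{sec:growth}. Sec.~\ref{sec:concl} contains conclusions.

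\section{Statement of the main results}
\label{sec:main}

Let $\N$ be a set of $n$ flows. Arrivals $A(t)$, departures $D(t)$, and backlogs $B(t)=A(t)-D(t)$ are row vectors indexed by $\N$. Arrival processes are nondecreasing, left-continuous, and zero for $t\le0$. The service process $C$ of the link has the same properties, and is always assumed to be continuous. We write $A(s,t)=A(t)-A(s)$, and likewise for other processes. The $\ell^1$-norm is $\|\cdot\|$, the maximum norm is $\|\cdot\|_\infty$, and $e_j$ is the $j$-th unit row vector. The letter $c$ denotes positive constants that depend only on the scheduler.

\begin{definition}
A {\em sharing rule} assigns to each nonempty $S\subseteq\N$ a probability vector $p(S)$ whose support is exactly $S$, such that
\begin{align}
\label{eq:monotone}
p_i(S)\le p_i(T)\quad\text{whenever } i\in T\subseteq S\,.
\end{align}
We set $p(\emptyset)=0$.
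\end{definition}

We speak of {\em packet arrivals} if $A$ is a step function with finitely many jumps in each bounded interval. For these, every sharing rule determines the departures through
\begin{align*}
dD(t)=p(S(t))\,dC(t)\,,\qquad S(t)=\{j\mid B_j(t)>0\}\,,
\end{align*}
since $S(t)$ can only shrink between arrivals. (Backlogged flows are served concurrently, as in GPS.) The rule {\em has a fluid limit} if, for every $C$, the departures converge pointwise along every uniformly convergent sequence of packet arrivals. Any arrival process $A$ is the uniform limit of the packet arrivals $L\lceil A/L\rceil$ as $L\to0$. A fluid limit therefore defines its departures, independently of the approximation.

\begin{definition}
A sharing rule is {\em consistent} if for each nonempty $T\subseteq\N$ there is a stochastic $n\times n$ matrix $H_T$, with rows supported on $T$ and $e_jH_T=e_j$ for $j\in T$, such that
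\begin{align}
\label{eq:consistent}
p(S)H_T=p(T)\quad\text{for all } S\supseteq T\,.
\end{align}
We set $H_\emptyset=0$.
\end{definition}

In words, while $T$ is backlogged, a unit of service to a flow $j\notin T$ costs flow $i\in T$ a fixed amount $H_T(j,i)$, no matter which other flows are present. The choice $S=T\cup\{j\}$ forces
\begin{align}
\label{eq:H}
H_T(j,i)=\frac{p_i(T)-p_i(T\cup\{j\})}{p_j(T\cup\{j\})}\,,\qquad i\in T,\ j\notin T\,.
\end{align}
This formula defines a stochastic matrix for every sharing rule, so consistency is a finite list of equations in the shares. They hold automatically for $n\le3$. For $n\ge4$ they fail for almost every rule, since for $|T|=2$ they impose a nontrivial linear condition on $p(\N)$, given the shares for smaller sets.

A {\em Markov rule} is given by an irreducible Markov chain on $\N$ with a strictly positive initial distribution, by letting $p(S)$ be the law of the first state of the chain that lies in $S$. Thus a unit of capacity is handed from flow to flow until it finds one with a backlog.

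\begin{theorem}[Fluid limits]
\label{thm:fluid}
For a sharing rule $p$, the following are equivalent:
(a)~$p$ has a fluid limit; (b)~$p$ is consistent; (c)~$p$ is a limit of Markov rules.
\end{theorem}

A function $\S_i$ is a {\em strict service curve} for flow $i$ if $D_i(s,t)\ge\S_i(t-s)$ on every interval $(s,t)$ where $B_i>0$. Envelopes and service curves are finite, nondecreasing, and vanish at $0$.

\begin{theorem}[Leftover service curve]
\label{thm:leftover}
Let $p$ be a consistent sharing rule and $i\in\N$. Let $\C$ be convex, and let $\E_j$ be concave for $j\ne i$. If $C(s,t)\ge\C(t-s)$ and $A_j(s,t)\le\E_j(t-s)$ for all $0\le s\le t$ and $j\ne i$, then
\begin{align}
\label{eq:leftover}
\S_i(t):=\max_{T\ni i}\Bigl\{p_i(T)\,\C(t)-\sum_{j\notin T}H_T(j,i)\,\E_j(t)\Bigr\}
\end{align}
is a strict service curve for flow $i$. It is best possible: $D_i(\tau)=\S_i(\tau)$ if $C=\C$, $A_j=\E_j$ for $j\ne i$, and flow $i$ sends a single packet of size $\C(\tau)+1$ at time $0$.
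\end{theorem}

To measure the effect of packetization, take $C(t)=t$ and let
\begin{align*}
\Delta(t):=\sup\|D(u)-D'(u)\|\,,
\end{align*}
where the supremum is over $u\le t$ and over packet arrivals with $\|A-A'\|_\infty\le1$ at all times. By scaling and a change of time, packet arrivals with $\|A-A'\|_\infty\le L$ at a general link satisfy
\begin{align}
\label{eq:scaling}
\|D(t)-D'(t)\|\le L\,\Delta\bigl(C(t)/L\bigr)\,.
\end{align}

For a consistent rule with $n\ge2$, define the {\em donation matrix} by $P(j,k)=H_{\N\setminus\{j\}}(j,k)$. It records where the share of flow $j$ goes when $j$ is the only idle flow. (The same formula identifies the transition matrix in \cite{BGG}.) A {\em closed class} is a recurrent communicating class of the stochastic matrix $P$. It has at least two elements, since $P(j,j)=0$.

\begin{definition}
A closed class $K$ is {\em circular} if there is a nonconstant map $\theta:K\to\mathbb{R}/\mathbb{Z}$ with
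\begin{align*}
\theta_k-\theta_j\in[0,\tfrac12)\pmod 1\quad\text{whenever } j\in K \text{ and } P(j,k)>0\,.
\end{align*}
\end{definition}

We will see in Lemma~\ref{lem:merge} that a closed class can be merged into a single flow, which produces a consistent rule for fewer flows. Repeat this until one flow is left. The rule is called {\em circular} if one of the classes merged on the way is circular. The next theorem holds for every order of merging, and so the order does not matter.

\begin{theorem}[Error growth]
\label{thm:growth}
Let $p$ be a sharing rule. As $t\to\infty$,
\begin{align*}
\Delta(t)=\begin{cases}
O(1) & \text{if $p$ is consistent and not circular,}\\
\Theta(\sqrt t) & \text{if $p$ is consistent and circular,}\\
\Theta(t) & \text{if $p$ is not consistent,}
\end{cases}
\end{align*}
with constants that depend on $p$.
\end{theorem}

All three cases arise from simple schedulers.

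\smallskip\noindent{\bf GPS.}
Here $p_i(T)=\phi_i/\sum_{j\in T}\phi_j$ and $H_T(j,i)=p_i(T)$ for $j\notin T$, so Eq.~\eqref{eq:leftover} becomes Eq.~\eqref{eq:BL}. Any two flows donate to each other, which forces $\theta$ to be constant. Hence the error is bounded, in agreement with \cite{DR99}.

\smallskip\noindent{\bf A ring.}
Place $n\ge3$ flows on a ring, give each the share $1/n$, and pass the share of an idle flow to the next backlogged flow. This Markov rule is circular, with $\theta_j=j/n$. Its service curve is
\begin{align*}
\S_i=\max_{0\le k<n}\Bigl\{\frac{k+1}{n}\,\C-\sum_{r=1}^k\E_{i-r}\Bigr\}\,,
\end{align*}
with indices modulo $n$. The fluid model exists, but the error grows like $\sqrt t$.

\smallskip\noindent{\bf Two GPS links.}
Let four queues be served jointly by two links of rate $1/2$ that run GPS with weights $(1,1,1,1)$ and $(3,1,1,1)$. For $T=\{1,2\}$ we find $H_T(3,1)=H_T(4,1)=\frac{19}{32}$, and
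$(p(\N)H_T)_1=\frac{239}{384}\ne\frac58=p_1(T)$.
This scheduler has no fluid limit.

\section{Consistent rules and Markov chains}
\label{sec:consistent}

Let $\Phi_\tau(x)$ be the backlog that remains from an initial backlog $x$ after time $\tau$ at a unit-rate link without arrivals. The first lemma is an instance of the known connection between order preservation and $\ell^1$-contraction \cite{CT}. For GPS, compare \cite[Lemma~3]{BL}.

\begin{lemma}
\label{lem:contraction}
For every sharing rule, $\|\Phi_\tau(x)-\Phi_\tau(x')\|\le\|x-x'\|$.
\end{lemma}
\begin{proof}
Consider an interval where the backlogged sets $S,S'$ of the two systems are constant, and set $T=S\cap S'$. The flows outside $T$ decrease the distance at the total rate
$\sum_{j\notin T}(p_j(S)+p_j(S'))$.
By Eq.~\eqref{eq:monotone}, the flows in $T$, if any, increase it at most at the rate
\begin{align*}
\sum_{j\in T}|p_j(S)-p_j(S')|
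\le\sum_{j\in T}\bigl(2p_j(T)-p_j(S)-p_j(S')\bigr)
=\sum_{j\notin T}\bigl(p_j(S)+p_j(S')\bigr)\,.
\end{align*}
Hence the distance does not grow.
\end{proof}

Consistency adds a family of conservation laws.

\begin{lemma}
\label{lem:conservation}
Let $p$ be consistent.
\begin{itemize}
\item[(a)] $H_SH_T=H_T$ for $T\subseteq S$.
\item[(b)] For packet arrivals, if flow $i\in T$ is backlogged on $(s,t)$, then
\begin{align}
\label{eq:key}
D_i(s,t)+\sum_{j\notin T}H_T(j,i)D_j(s,t)\ge p_i(T)\,C(s,t)\,,
\end{align}
with equality if all flows in $T$ are backlogged on $(s,t)$.
\item[(c)] $\Phi_\tau(x)=xH_T-\tau p(T)$, where $T$ is the support of $\Phi_\tau(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume $T\ne\emptyset$. For $j\notin S$, Eq.~\eqref{eq:H} reads
\begin{align*}
p(S\cup\{j\})-p(S)=p_j(S\cup\{j\})\,(e_j-e_jH_S)\,.
\end{align*}
Multiplication by $H_T$ annihilates the left side, so $e_jH_SH_T=e_jH_T$. For $j\in S$ this is obvious, proving (a).

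The left side of Eq.~\eqref{eq:key} is $(D(s,t)H_T)_i$. If $i\in S\cap T$, then Eq.~\eqref{eq:monotone} gives
\begin{align*}
(p(S)H_T)_i=p_i(S)+\sum_{j\in S\setminus T}p_j(S)H_T(j,i)
\ge(p(S\cup T)H_T)_i=p_i(T)\,,
\end{align*}
with equality if $S\supseteq T$. Integrating against $dC$ yields (b). In (c), the flows in $T$ are backlogged throughout, and $\Phi_\tau(x)=\Phi_\tau(x)H_T$. The claim follows from the equality case of (b).
\end{proof}

By part (a) with $S=\N\setminus\{j\}$, we have $e_jPH_T=e_jH_T$ for $j\notin T$. That is, the columns of $H_T$ are harmonic for $P$ outside $T$. The maximum principle has two consequences.
\begin{itemize}
\item[(H1)] If the chain $P$ started at $j$ reaches $T$ almost surely, then $e_jH_T$ is the law of its first state in $T$. This applies to every $j$ in a closed class that meets $T$.
\item[(H2)] If a closed class $K$ is disjoint from $T$, then the rows of $H_T$ indexed by $K$ coincide.
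\end{itemize}

Given a closed class $K$, form $\bar\N$ by collapsing $K$ to one flow, and let $\bar S$ be the image of $S\subseteq\N$. Let $\Lambda$ be the $0$--$1$ matrix of this map, so that $x\Lambda$ adds up the coordinates of $x$ in $K$.

\begin{lemma}[Merging]
\label{lem:merge}
Let $K$ be a closed class of a consistent rule $p$. There is a consistent rule $\bar p$ on $\bar\N$ with
\begin{align}
\label{eq:merge}
p(S)\Lambda=\bar p(\bar S)\,,\qquad H_S\Lambda=\Lambda\bar H_{\bar S}\qquad\text{for all } S\subseteq\N\,.
\end{align}
For packet arrivals $A$, the departures under $\bar p$ for the arrivals $A\Lambda$ are $D\Lambda$. In particular, $\bar\Delta\le\Delta$.
\end{lemma}
\begin{proof}
If $S$ meets $K$, then by (H1) the matrices $H_S\Lambda$ and $\Lambda$ have the same rows on $S\cup K$. Hence $H_S\Lambda=H_{S\cup K}H_S\Lambda=H_{S\cup K}\Lambda$. Together with (H2), this shows for every $S$ that $H_S\Lambda$ depends only on $\bar S$ and has equal rows on $K$. It therefore has the form $\Lambda\bar H_{\bar S}$, and $p(S)\Lambda=p(\N)H_S\Lambda$ also depends only on $\bar S$.

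Given nonempty $\bar T\subseteq\bar S$, take their full preimages $T\subseteq S$. Summing Eq.~\eqref{eq:monotone} shows that $\bar p$ is a sharing rule. The matrix $\bar H_{\bar T}$ inherits the required form from $H_T$, and
$\bar p(\bar S)\bar H_{\bar T}=p(S)H_T\Lambda=\bar p(\bar T)$.
Since $B(t)\Lambda$ has support $\overline{S(t)}$, the process $D\Lambda$ obeys the rule $\bar p$. Finally, any arrivals for $\bar p$ can be realized by assigning the traffic of the merged flow to one member of $K$, and $\|x\Lambda\|\le\|x\|$.
\end{proof}

When $P$ is irreducible, (H1) shows that a consistent rule is the Markov rule with transition matrix $P$ and initial distribution $p(\N)$. Otherwise, we use a chain with several time scales.

\begin{lemma}
\label{lem:markov}
A sharing rule is consistent if and only if it is a limit of Markov rules.
\end{lemma}
\begin{proof}
A Markov rule satisfies Eq.~\eqref{eq:consistent} by the strong Markov property, with the hitting distributions of $T$ as the rows of $H_T$. Since Eq.~\eqref{eq:H} is continuous on the set of sharing rules, consistency passes to limits.

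Conversely, let $p$ be consistent and $0<\eps<1$. Consider the continuous-time chain with initial law $p(\N)$ where, for each nonempty $S$, the current state $j$ is replaced at rate $\eps^{n-|S|}$ by a sample from $e_jH_S$. The singletons $S$ make this chain irreducible, so its jump chain defines a Markov rule $p^\eps$. Fix $T\ne\emptyset$, and let $\gamma_j$ be the expected time spent at $j$ before entering $T$. Dynkin's formula for the function $j\mapsto e_jH_T$ gives
\begin{align*}
p^\eps(T)-p(T)=\sum_{j\notin T}\ \sum_{S\ne\emptyset}\gamma_j\,\eps^{n-|S|}\,(e_jH_S-e_j)H_T\,.
\end{align*}
Fix $j$ and $S$, and let $q$ be the mass of $e_jH_{S\cup T}$ on $T\setminus S$. If $q=0$, then $e_jH_S=e_jH_{S\cup T}H_S=e_jH_{S\cup T}$, and the term vanishes by Lemma~\ref{lem:conservation}(a). If $q>0$, then $|S\cup T|>|S|$, and the chain jumps from $j$ into $T$ at a rate of at least $q\eps^{n-|S\cup T|}$. Therefore $\gamma_j\eps^{n-|S|}\le\eps/q$. We conclude that $p^\eps\to p$ as $\eps\to0$.
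\end{proof}

\section{Fluid limits}
\label{sec:fluid}

We begin with the necessity of consistency.

\begin{lemma}
\label{lem:linear}
A sharing rule that is not consistent has no fluid limit, and $\Delta(t)=\Theta(t)$.
\end{lemma}
\begin{proof}
Define $H_T$ by Eq.~\eqref{eq:H}, and choose $i\in T\subseteq S$ with
$\eta:=(p(S)H_T)_i-p_i(T)\ne0$.
We construct two arrival patterns of period $n$ at a unit-rate link. In both, each flow in $T$ sends a packet of size $n+1$ at the start of each period, and so is always backlogged. Each $j\in S\setminus T$ sends one packet of size $p_j(S)$ per period. The other flows send nothing.

In the pattern $A$, the packets from $S\setminus T$ all arrive at the start of the period. They finish together one time unit later, and flow $i$ receives $p_i(S)+(n-1)p_i(T)$ per period. In the pattern $A'$, they arrive at distinct integer times. The packet of flow $j$ then takes time $p_j(S)/p_j(T\cup\{j\})\le1$, and by Eq.~\eqref{eq:H} flow $i$ receives
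\begin{align*}
np_i(T)-\sum_{j\in S\setminus T}p_j(S)H_T(j,i)
\end{align*}
per period. The difference is $\eta$. Since $\|A-A'\|_\infty\le1$, we obtain $|\eta|\lfloor t/n\rfloor\le\Delta(t)\le2t$.

As $\eps\to0$, the arrivals $\eps A(t/\eps)$ and $\eps A'(t/\eps)$ converge uniformly to the same linear process, while the departures of flow $i$ have limits that differ by $\eta t/n$. Along a sequence that alternates between the two patterns, the departures do not converge.
\end{proof}

For sufficiency, we first treat the case where one flow absorbs all unused capacity. The argument is the contraction estimate of Harrison and Reiman \cite{HR}.

\begin{lemma}
\label{lem:anchor}
Let $p$ be consistent, and suppose that flow $k$ can be reached from every flow under $P$. Consider packet arrivals with $\|A-A'\|_\infty\le L$ at a unit-rate link. If $k$ is backlogged on $(0,t)$ in both systems, then $\|D(t)-D'(t)\|\le cL$.
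\end{lemma}
\begin{proof}
For $S\ni k$, let $\nu_j(S)$ be the expected number of visits to $j$ before entering $S$, for the chain $P$ with initial law $p(\N)$. It vanishes for $j\in S$. By (H1), $p(S)=p(\N)-\nu(S)(I-P)$. Hence, for $u\le t$,
\begin{align*}
D(u)=u\,p(\N)-U(u)(I-P)\,,\qquad U(u):=\int_0^u\nu(S(r))\,dr\,.
\end{align*}
Here $U_k=0$, and $U_j$ increases only while flow $j$ is idle. Define $U'$ in the same way and set $z=U-U'$. While $z_j$ increases, we have $D_j=A_j\ge D'_j-L$, that is, $z_j\le L+(zP)_j$. Symmetrically, $z_j\ge-L+(zP)_j$ while $z_j$ decreases. Since $z$ is continuous and piecewise linear with $z(0)=0$, the numbers $m_j=\max_{[0,t]}|z_j|$ satisfy
\begin{align*}
m_j\le L+\sum_{l\ne k}m_lP(l,j)\,,\qquad j\ne k\,.
\end{align*}
The restriction of $P$ to $\N\setminus\{k\}$ has spectral radius less than one. Thus $m_j\le cL$, and the claim follows.
\end{proof}

\begin{lemma}
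\label{lem:sqrt}
If $p$ is consistent, then $\Delta(t)\le c\sqrt t$ for $t\ge1$.
\end{lemma}
\begin{proof}
We use induction on $n$. For $n=1$, the formula $D(t)=\inf_{s\le t}\{A(s)+t-s\}$ gives $\Delta\le1$. Let $n\ge2$, and take $A,A'$ as in the definition of $\Delta$. Since $\|B-B'\|$ and $\|D-D'\|$ differ by at most $n$, it suffices to compare backlogs. For every closed class $K$, Lemma~\ref{lem:merge}, Eq.~\eqref{eq:scaling}, and the inductive hypothesis give
\begin{align}
\label{eq:merged-error}
\|(B(u)-B'(u))\Lambda\|\le c\sqrt t\,,\qquad u\le t\,.
\end{align}
If there are two closed classes, then each flow lies outside one of them, and we are done.

Otherwise, there is a single closed class $K$, and Lemma~\ref{lem:anchor} applies to each $k\in K$. Fix $u\le t$, and cut $[0,u]$ into blocks at the multiples of $\delta=\sqrt t$. Let $s\le u$ be the last multiple of $\delta$ where $B'_k(s)\le\delta$ for all $k\in K$. (Time $0$ has this property.) By Eq.~\eqref{eq:merged-error},
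\begin{align*}
\|B(s)-B'(s)\|\le\|(B(s)-B'(s))\Lambda\|+2\sum_{k\in K}B'_k(s)\le c\sqrt t\,.
\end{align*}
On the block that starts at $s$, the distance grows by at most $2\delta+2n$.

At the start $v$ of any later block, $B'_k(v)>\delta$ for some $k\in K$. Introduce a third system that starts from $B''(v)=B'(v)$ and then receives the arrivals of $A$. By Lemma~\ref{lem:contraction}, $\|B-B''\|$ does not increase. Flow $k$ stays backlogged in both $B'$ and $B''$ throughout the block, and the arrivals to these systems since time $v$ differ by at most $2$ per flow. Treating the common initial backlog as packets, we obtain $\|B'-B''\|\le c$ from Lemma~\ref{lem:anchor}. Thus $\|B-B'\|$ grows by at most $c$ on each of at most $\sqrt t$ such blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fluid}]
Lemma~\ref{lem:markov} shows that (b) and (c) are equivalent, and Lemma~\ref{lem:linear} that (a) implies (b). If $p$ is consistent, then by Lemma~\ref{lem:sqrt} and Eq.~\eqref{eq:scaling}, packet arrivals with $\|A-A'\|_\infty\le L$ satisfy
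\begin{align}
\label{eq:holder}
\|D(t)-D'(t)\|\le c\bigl(L+\sqrt{L\,C(t)}\bigr)\,.
\end{align}
The departures for a uniformly convergent sequence of packet arrivals therefore converge, uniformly on bounded intervals.
\end{proof}

Passing to the limit, Eq.~\eqref{eq:holder} extends to all arrival processes, and $D$ is continuous and nondecreasing with $D\le A$. Lemma~\ref{lem:conservation}(b) extends as well. Indeed, $B_j$ is lower semicontinuous. If it is positive on $(s,t)$, then on each compact subinterval flow $j$ is backlogged in all sufficiently close approximations. Eq.~\eqref{eq:key} and its equality case thus hold on these subintervals, and by continuity on $(s,t)$.

\section{The leftover service curve}
\label{sec:leftover}

The next lemma adapts the induction over feasible subsets in \cite[Theorem~2]{BL}. There, flows are sorted by the ratio of request to weight. In the absence of weights, we sort them by the times at which their requests would be completed.

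\begin{lemma}[Departures]
\label{lem:departures}
Let $p$ be consistent. Let $x\ge0$ and $X>0$ be such that the support $T$ of $\Phi_X(x)$ is nonempty, and put $\xi=x/X$. For arbitrary $A$ and $C$, define
\begin{align*}
A_j^*(t):=\inf_{0\le r\le t}\bigl\{A_j(r)+\xi_jC(r,t)\bigr\}\,.
\end{align*}
Then, for all $l\in T$ and $t\ge0$,
\begin{align}
\label{eq:departures}
\sum_{j\notin T}H_T(j,l)D_j(t)\ge\sum_{j\notin T}H_T(j,l)A^*_j(t)\,.
\end{align}
\end{lemma}
\begin{proof}
Set $w=D-A^*$. Starting from $S=\N$, remove the flows outside $T$ one by one, in the order in which they empty along $u\mapsto\Phi_u(x)$, breaking ties arbitrarily. We show for each resulting set $S$ that
\begin{align}
\label{eq:induction}
(w(t)H_S)_l\ge w_l(t)\quad\text{for all } l\in S,\ t\ge0\,.
\end{align}
For $S=\N$ this is trivial, and for $S=T$ it is the claim.

Suppose that Eq.~\eqref{eq:induction} holds for $S$, and let $k\in S$ be the next flow, which empties at time $u\le X$. Up to that time, all flows in $S$ are backlogged. At that time, $k$ and the flows outside $S$ have been served completely. The equality case of Eq.~\eqref{eq:key} gives $(xH_S)_k=u\,p_k(S)$, and therefore $(\xi H_S)_k\le p_k(S)$.

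Return to the system with arrivals $A$, and let $W=(wH_S)_k$. Given $t$, let $s\le t$ be the last time with $B_k(s)=0$. Then $W(s)\ge w_k(s)\ge0$, by Eq.~\eqref{eq:induction} and because $A^*\le A$. Since $A^*(s,t)\le\xi\,C(s,t)$, Eq.~\eqref{eq:key} yields
\begin{align*}
W(t)-W(s)\ge\bigl(p_k(S)-(\xi H_S)_k\bigr)C(s,t)\ge0\,.
\end{align*}
Hence $W\ge0$ at all times. For $l\in S\setminus\{k\}$, Lemma~\ref{lem:conservation}(a) now gives
\begin{align*}
(wH_{S\setminus\{k\}})_l=(wH_S)_l+W\,H_{S\setminus\{k\}}(k,l)\ge w_l\,,
\end{align*}
which is Eq.~\eqref{eq:induction} for $S\setminus\{k\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leftover}]
The function $\S_i$ is nonnegative and convex with $\S_i(0)=0$, and hence nondecreasing. Fix $\tau>0$ and set $X=\C(\tau)$. If $X=0$, then $\S_i(\tau)=0$ and both claims are trivial. Otherwise, put $x_j=\E_j(\tau)$ for $j\ne i$ and $x_i=X+1$. Let $T$ and $\xi$ be as in Lemma~\ref{lem:departures}, and note that $i\in T$. The vector $y=x-\Phi_X(x)$ satisfies $0\le y\le x$, with $y_j=x_j$ for $j\notin T$. By the equality case of Eq.~\eqref{eq:key},
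\begin{align}
\label{eq:y}
y_l=p_l(T)X-\sum_{j\notin T}H_T(j,l)x_j\,,\qquad l\in T\,.
\end{align}
For any other set containing $i$, Eq.~\eqref{eq:key} and $y\le x$ show that its term in Eq.~\eqref{eq:leftover} is at most $y_i$. Therefore $y_i=\S_i(\tau)$.

Let flow $i$ be backlogged on $(s,t)$, where $t-s=\tau$. For $j\notin T$ and $0\le r\le s$, concavity and convexity imply
\begin{align*}
A_j(r,t)\le\frac{t-r}{\tau}\,x_j\le\xi_j\,\C(t-r)\le\xi_jC(r,t)\,.
\end{align*}
Thus $A_j^*(s)\ge A_j(t)-\xi_jC(s,t)$. Using $D_j(t)\le A_j(t)$ and Eq.~\eqref{eq:departures} at time $s$, we get
\begin{align*}
\sum_{j\notin T}H_T(j,i)D_j(s,t)\le\sum_{j\notin T}H_T(j,i)\,\xi_j\,C(s,t)\,.
\end{align*}
By Eqs.~\eqref{eq:key} and~\eqref{eq:y}, $D_i(s,t)\ge\frac{y_i}{X}C(s,t)\ge\S_i(\tau)$.

Now consider the greedy scenario in the statement, and give every flow an extra packet of size $\eps>0$ at time $0$. By concavity and convexity, $A_j(u)>\xi_jC(u)$ for all $j$ and $0<u\le\tau$, so that $A^*=\xi C$ on $[0,\tau]$. If all flows in $T$ are backlogged on $(0,u)$, where $0<u\le\tau$, then the equality case of Eq.~\eqref{eq:key}, together with Eqs.~\eqref{eq:departures} and~\eqref{eq:y}, gives
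\begin{align*}
D_l(u)\le\frac{y_l}{X}\,C(u)\le\xi_lC(u)<A_l(u)\,,\qquad l\in T\,.
\end{align*}
All flows are backlogged just after time $0$, and this inequality rules out a first time in $(0,\tau]$ where a flow in $T$ empties. Taking $u=\tau$ yields $D_i(\tau)\le y_i$. By Eq.~\eqref{eq:holder}, the bound persists as $\eps\to0$. The reverse inequality holds because $\S_i$ is a strict service curve.
\end{proof}

\section{Growth of the packetization error}
\label{sec:growth}

Throughout this section, $p$ is consistent. An {\em averaging sequence} is a sequence of column vectors with $g^\ell=H_{S_\ell}g^{\ell-1}$, for arbitrary sets $S_\ell\subseteq\N$. Its {\em variation} is $\sum_\ell\|g^\ell-g^{\ell-1}\|$. Let $\Gamma(m)$ be the largest variation of an averaging sequence with $m$ steps and $\|g^0\|_\infty\le1$.

The first inequality below is in the spirit of the projection criteria in \cite{DR99,KV}. The second one also accounts for the time that a scheduler needs to carry out the projections.

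\begin{lemma}
\label{lem:duality}
$\Delta(t)\le\sup_m\Gamma(m)$ for all $t$, and $\Gamma(m)\le\Delta(cm^2)$ for all $m\ge1$.
\end{lemma}
\begin{proof}
Suppose that row vectors and matrices satisfy $a^0=b^0=0$ and
\begin{align}
\label{eq:recursion}
b^\ell=(b^{\ell-1}+a^\ell-a^{\ell-1})\,G_\ell\,,\qquad \ell=1,\dots,m\,.
\end{align}
Given a column vector $f$, set $f^{m+1}=f$ and $f^\ell=G_\ell f^{\ell+1}$. Telescoping $(b^\ell-a^\ell)f^{\ell+1}$ gives
\begin{align}
\label{eq:duality}
(b^m-a^m)f=\sum_{\ell=1}^m a^\ell(f^\ell-f^{\ell+1})\,.
\end{align}

For the first inequality, take $A,A'$ and $u$ as in the definition of $\Delta$. Cut $[0,u]$ at the arrival times of both systems, and let $a^\ell$ and $b^\ell$ be the values of $A-A'$ and $B-B'$ at the end of the $\ell$-th piece. By Lemmas~\ref{lem:contraction} and~\ref{lem:conservation}(c), the map $\Phi_\tau$ is continuous and piecewise affine along any segment, with linear parts $H_T$. Hence Eq.~\eqref{eq:recursion} holds with each $G_\ell$ a convex combination of the matrices $H_T$. Let $\|f\|_\infty\le1$. The right side of Eq.~\eqref{eq:duality} is affine in each $G_\ell$, and it is at most $\Gamma(m)$ when each $G_\ell$ is one of the $H_T$. Since $b^m-a^m=D'(u)-D(u)$, the inequality follows.

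For the second inequality, read a given averaging sequence backwards as $f^{m+1},\dots,f^1$, and relabel its sets so that $G_\ell=H_{S_\ell}$. Let $a^\ell$ be the vector of signs of $f^\ell-f^{\ell+1}$. We build $A$ and $A'$ in $m$ stages of integer length. At the start of stage $\ell$, the positive part of $a^\ell-a^{\ell-1}$ arrives to the first system, and the negative part to the second. Then, and at each later integer time in the stage, each flow $j\in S_\ell$ with $\min\{B_j,B_j'\}<2$ receives equal packets in both systems that raise this minimum to $2$. The stage ends at the first later integer time where all flows outside $S_\ell$ are idle in both systems.

During the stage, $A-A'=a^\ell$, and $S_\ell$ is backlogged in both systems. At its end, both backlogs are supported on $S_\ell$. The equality case of Eq.~\eqref{eq:key} thus gives Eq.~\eqref{eq:recursion}. By Eq.~\eqref{eq:duality}, the final value of $\|D-D'\|$ is at least the variation of the sequence.

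It remains to bound the duration. At all times, $\|B-B'\|\le2nm$ by Lemma~\ref{lem:contraction}, and $\min\{B_j,B'_j\}\le2m+2$ by construction. So all backlogs are at most $cm$. A backlogged flow $j$ is served at a rate of at least $p_j(\N)>0$, and each stage therefore takes time at most $cm$.
\end{proof}

\begin{lemma}
\label{lem:circular}
If $P$ has a circular closed class $K$, then $\Gamma(m)\ge2m$.
\end{lemma}
\begin{proof}
For $\alpha\in\mathbb{R}/\mathbb{Z}$ different from all $\theta_j$ and $\theta_j+\frac12$, define a vector $g$ as follows. On $K$, let $g_j=1$ if $\theta_j\in(\alpha,\alpha+\frac12)$, and $g_j=-1$ otherwise. Outside $K$, let $g=0$.

When $\alpha$ decreases through an excluded value $\alpha_0$, the signs change exactly on the nonempty set $M=\{j\in K\mid\theta_j\in\{\alpha_0,\alpha_0+\frac12\}\}$. The new vector equals $1$ at angles in $[\alpha_0,\alpha_0+\frac12)$ and $-1$ at angles in $[\alpha_0+\frac12,\alpha_0+1)$. By circularity, it is harmonic for $P$ on $M$. Moreover, $M\ne K$, since otherwise every transition would preserve $\theta$, making $\theta$ constant. By (H1), the new vector is $H_{\N\setminus M}$ times the old one. Letting $\alpha$ decrease indefinitely produces an averaging sequence whose steps all have size at least $2$.
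\end{proof}

The converse is a statement about asynchronous iteration with a stochastic matrix, a subject studied in \cite{LM}. We show that large variation forces a periodic pattern of zeros and ones, whose phases provide the map $\theta$.

\begin{lemma}
\label{lem:noncircular}
Let $K$ be a closed class that is not circular. If all sets of an averaging sequence meet $K$, then its restriction to $K$ has variation at most $c\|g^0\|_\infty$.
\end{lemma}
\begin{proof}
We work with vectors on $K$, and call $k$ a {\em successor} of $j$ if $P(j,k)>0$. An {\em update} of $j$ replaces $g_j$ with $(Pg)_j$. If $S$ meets $K$, then $P$ restricted to $K\setminus S$ has spectral radius less than one, and cyclic updates of $K\setminus S$ converge to the harmonic extension from $S\cap K$. By (H1), this is the action of $H_S$ on $K$. It therefore suffices to bound the variation of finite sequences of updates.

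An update does not enlarge the interval $[\min g,\max g]$, and its size is at most the length $\operatorname{osc}g$ of this interval. Suppose there is an integer $r\ge2$ such that every sequence that starts from $g$ and has variation at least $r\operatorname{osc}g$ ends with oscillation at most $(1-\frac1r)\operatorname{osc}g$. Cut an arbitrary sequence into shortest pieces of this kind and a remainder. A geometric series then bounds its variation by $r(r+1)\operatorname{osc}g^0$, as required. We assume that there is no such $r$, and show that $K$ is circular.

\smallskip\noindent{\em Step 1: Every flow is updated regularly.}
For a sequence of updates in $[0,1]^K$, let $v_j$ be the variation of coordinate $j$. The quantity $|(Pg)_j-g_j|$ is initially at most $1$, is reset to zero by an update of $j$, and otherwise changes only through the other coordinates. Hence $v_j\le1+(Pv)_j$. Iterating along the chain until it hits $k$ gives $v_j\le v_k+c_0$, where $c_0$ is the largest mean hitting time in $K$. A sequence with variation above $|K|c_0$ must therefore update every flow.

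\smallskip\noindent{\em Step 2: A limiting path.}
By assumption, for each $r$ there is a sequence with $\min g^0=0$, $\max g^0=1$, variation at least $r$, and final oscillation above $1-\frac1r$. Interpolate linearly and parametrize by $\ell^1$-arc length. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a $1$-Lipschitz path $g:[0,\infty)\to[0,1]^K$. It has three properties:
\begin{itemize}
\item[(i)] $\min g(t)=0$ and $\max g(t)=1$ for all $t$;
\item[(ii)] $g_j$ is nonincreasing near any time where $g_j>(Pg)_j$, and nondecreasing near any time where $g_j<(Pg)_j$;
\item[(iii)] for each $j$, the equality $g_j=(Pg)_j$ holds at arbitrarily late times.
\end{itemize}
Property (i) comes from the bound on the final oscillation. Property (ii) holds because in the approximating paths $g_j$ moves only towards $(Pg)_j$. Property (iii) holds because, by Step~1, each interval of length $|K|c_0+3$ in these paths contains the end of an update of $j$.

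By (ii), when $g_j$ first returns to $1$ after having been smaller, we have $(Pg)_j=1$, so that all successors of $j$ equal $1$ at that moment. If instead $g_j$ is eventually constant at $1$, then (iii) shows that its successors equal $1$ at arbitrarily late times. The set of flows that visit $1$ at arbitrarily late times is thus closed under taking successors. It is nonempty by (i), and so equals $K$. The same statements hold for the value $0$.

\smallskip\noindent{\em Step 3: A periodic pattern.}
For large $t$, let $\sigma_j(t)$ be the last value in $\{0,1\}$ taken by $g_j$ on $[0,t]$. Each $\sigma_j$ is right-continuous and flips infinitely often, at times that are at least one unit apart. By (i), the vector $\sigma(t)$ always contains both values. By Step~2,
\begin{align}
\label{eq:flip}
\text{if $\sigma_j$ flips at $t$, then $\sigma_k(t)=\sigma_j(t)$ for every successor $k$ of $j$.}
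\end{align}
Choose $t_1<t_2$ with $\sigma(t_1)=\sigma(t_2)$ and at least one flip in $(t_1,t_2]$. Repeating this piece gives a periodic pattern on $\mathbb{R}$ that still satisfies Eq.~\eqref{eq:flip} and always contains both values.

If $t<t'$ are consecutive flips of $j$, then by Eq.~\eqref{eq:flip} each successor $k$ flips in $(t,t']$. So $k$ flips at least as often per period as $j$. By irreducibility, all flows have the same number $2q>0$ of flips per period. Consequently, $k$ flips exactly once in $(t,t']$, namely to the value $\sigma_j(t')$.

\smallskip\noindent{\em Step 4: The phases.}
Rescale time so that the period is $q$. Number the flips of $j$ consecutively as $t_j(m)$, $m\in\mathbb{Z}$, with even $m$ for flips to $1$. For each successor $k$ of $j$, Step~3 provides an integer $d$ with
\begin{align*}
t_j(m-1)<t_k(m+2d)\le t_j(m)\quad\text{for all } m\,.
\end{align*}
Let $\theta_j$ be the mean of the periodic sequence $\frac m2-t_j(m)$. Subtracting $\frac m2$ from the inequalities and averaging gives
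\begin{align*}
0\le\theta_k-\theta_j-d<\tfrac12\,,
\end{align*}
with equality on the left only if $\sigma_k\equiv\sigma_j$. If $\theta$ were constant modulo $1$, then all $\sigma_j$ would coincide, although the pattern contains both values. Hence $K$ is circular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Rules that are not consistent are covered by Lemma~\ref{lem:linear}. Let $p$ be consistent, and fix an order of merging.

Suppose that a circular class is encountered. By Lemmas~\ref{lem:duality} and~\ref{lem:circular}, the error of the rule at that stage is at least $2m$ at time $cm^2$. Since merging does not increase the error, $\Delta(t)\ge c\sqrt t$ for large $t$. Lemma~\ref{lem:sqrt} gives the matching upper bound.

Suppose that no circular class is encountered. By Lemma~\ref{lem:duality}, it suffices to show that $\Gamma$ is bounded. We use induction on $n$, the case $n=1$ being trivial. Let $K$ be the first class to be merged. By Eq.~\eqref{eq:merge}, an averaging sequence that starts from a vector that is constant on $K$ has the form $\Lambda\bar g^\ell$, where $\bar g^\ell$ is an averaging sequence for $\bar p$. By induction, its variation is at most $c\|g^0\|_\infty$. A bound of the same form holds for every sequence whose sets all contain $K$. To see this, subtract the vector $H_Kg^0$, which is fixed by each step and agrees with $g^0$ on $K$.

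Now take any averaging sequence with $\|g^0\|_\infty\le1$. The first step whose set is disjoint from $K$ has size at most $2n$, and by (H2) it produces a vector that is constant on $K$. The variation from there on is bounded. We may therefore assume that all sets meet $K$. Let $\delta^\ell$ equal $g^\ell-g^{\ell-1}$ on $K$ and zero elsewhere. Lemma~\ref{lem:noncircular} gives $\sum_\ell\|\delta^\ell\|\le c$. Since $g^\ell=H_{S_\ell\cup K}\,g^\ell$, and $g^\ell$ agrees with $g^{\ell-1}+\delta^\ell$ on $S_\ell\cup K$, we have
\begin{align*}
g^\ell=H_{S_\ell\cup K}\bigl(g^{\ell-1}+\delta^\ell\bigr)\,.
\end{align*}
By linearity, $(g^\ell)$ is a sum of averaging sequences whose sets contain $K$, started from $g^0,\delta^1,\delta^2,\dots$ at the corresponding steps. Its variation is at most $c\,(1+\sum_\ell\|\delta^\ell\|)$, which is bounded.
\end{proof}

\section{Conclusions}
\label{sec:concl}

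We have determined which monotone sharing rules with positive shares have a fluid limit. They are the rules that redistribute unused capacity along a Markov chain, together with their limits. The GPS service curve of \cite{BL} for concave envelopes and convex link service curves extends to each of them, and remains best possible. A fluid limit does not guarantee that the packetization error stays bounded. It does so exactly for the rules that are not circular, and grows like $\sqrt t$ for the others. Our results do not cover rules that can starve a backlogged flow, such as Static Priority, or rules whose shares depend on more than the set of backlogged flows.

\begin{thebibliography}{99}

\bibitem{BGG}
J.~Blanchet, G.~Gallego, and V.~Goyal.
A Markov chain approximation to choice modeling.
{\em Operations Research}, 64(4):886--905, 2016.

\bibitem{Bouillard}
A.~Bouillard.
Individual service curves for bandwidth-sharing policies using network calculus.
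{\em IEEE Networking Letters}, 3(2), 2021.

\bibitem{BL}
A.~Burchard and J.~Liebeherr.
A general per-flow service curve for GPS.
arXiv:1804.08034, 2018.

\bibitem{CM}
H.~Chen and A.~Mandelbaum.
Discrete flow networks: Bottleneck analysis and fluid approximations.
{\em Mathematics of Operations Research}, 16:408--446, 1991.

\bibitem{CNS}
V.-C. Constantin, P.~Nikolaus, and J.~Schmitt.
Original and erratum: Improving performance bounds for weighted round-robin schedulers under constrained cross-traffic.
arXiv:2202.08381, 2022.

\bibitem{CT}
M.~G. Crandall and L.~Tartar.
Some relations between nonexpansive and order preserving mappings.
{\em Proceedings of the American Mathematical Society}, 78:385--390, 1980.

\bibitem{DR98}
P.~Dupuis and K.~Ramanan.
A Skorokhod problem formulation and large deviation analysis of a processor sharing model.
{\em Queueing Systems}, 28:109--124, 1998.

\bibitem{DR99}
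P.~Dupuis and K.~Ramanan.
Convex duality and the Skorokhod problem, I and II.
{\em Probability Theory and Related Fields}, 115:153--236, 1999.

\bibitem{HR}
J.~M. Harrison and M.~I. Reiman.
Reflected Brownian motion on an orthant.
{\em Annals of Probability}, 9(2):302--308, 1981.

\bibitem{KV}
P.~Krej\v{c}\'{\i} and A.~Vladimirov.
Lipschitz continuity of polyhedral Skorokhod maps.
{\em Zeitschrift f\"ur Analysis und ihre Anwendungen}, 20(4):817--844, 2001.

\bibitem{LM}
B.~Lubachevsky and D.~Mitra.
A chaotic asynchronous algorithm for computing the fixed point of a nonnegative matrix of unit spectral radius.
{\em Journal of the ACM}, 33(1):130--150, 1986.

\bibitem{PG}
A.~K. Parekh and R.~G. Gallager.
A generalized processor sharing approach to flow control in integrated services networks: The single-node case.
{\em IEEE/ACM Transactions on Networking}, 1(3):344--357, 1993.

\bibitem{RR}
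K.~Ramanan and M.~I. Reiman.
The heavy traffic limit of an unbalanced generalized processor sharing model.
{\em Annals of Applied Probability}, 18(1):22--58, 2008.

\bibitem{TLB}
S.~M. Tabatabaee and J.-Y. Le~Boudec.
Deficit Round-Robin: A second network calculus analysis.
arXiv:2106.01034, 2021.

\end{thebibliography}

\end{document}
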